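# The price of a virtual measurement: ripple against noise gain in signal injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linearization of a plant is not detectable at the target, an injected signal can supply the missing measurement. The signal usually also shakes the regulated output, and weakening it amplifies the noise. We determine this trade-off for analytic control-affine plants near an equilibrium. We assume that the regulated output has a vector relative degree $(r_i)$ and no zeros on the imaginary axis, and that the linearization is stabilizable at a prescribed rate. Each unobservable mode must be either faster than that rate, or strictly slower and visible in the regulated output.

Among all causal controllers with small steady motion and ripple of order $\varepsilon^{r_i}$, the least small-signal gain from noise and disturbances is then of exact order $\varepsilon^{-k}$ whenever an integer $k$, determined by the Taylor coefficients of the plant, is finite. It is finite under the observability rank condition. A periodic injection attains this order, and the ripple can be removed completely at finite gain if and only if $k=0$. We show that $k=0$ for the standard saturated model of a sensorless synchronous motor at standstill, salient or not, wherever the torque gradient is nonzero. The load and the resistance may be unknown near their nominal values.

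## I. Introduction

A controller that must hold a plant at a point where it cannot observe it has a reason to keep the plant moving. Combes, Jebai, Malrait, Martin and Rouchon [1] showed that a signal of small period $\varepsilon$, added to the input, makes the "virtual" output $L_gh$ available. The variables that are not directly actuated move only at second order, but demodulation divides the sensor noise by $\varepsilon$.

Two questions remain. Can the regulated variable be left entirely undisturbed? If it cannot, how much noise amplification does a given ripple force, whatever the controller?

To make these questions precise, take the system
$$\dot x=f(x)+g(x)u+d,\qquad y=h(x)+\nu,\qquad z=c(x).\tag{1}$$
The output $y$ is measured, $z$ is to be brought to zero, $d$ is a disturbance and $\nu$ is measurement noise. We construct a hierarchy of virtual outputs, graded by the ripple needed to read them. Let $k$ be the first grade at which they detect all the slow modes. For analytic plants satisfying A1–A4 below, and for $k<\infty$, we prove that
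$$\text{least gain compatible with }|z_i|\lesssim\varepsilon^{r_i}\quad\asymp\quad\varepsilon^{-k}.$$
The lower bound applies to every causal controller whose steady motion is small. The upper bound is attained by a finite-dimensional periodic controller. When $k=0$, this controller makes $z$ converge exponentially to zero although the injection never stops. The results are local, and the gain is a small-signal gain.

The method of [1] has been extended to third-order averaging [2], to pulse-width modulation [3] and to better demodulators [4]. These works analyze particular schemes. Classical nonlinear regulation [5] assumes a detectable linearization, and the exponential separation principle of [6] assumes observability at the target. Stabilization without observability under the zero input is studied in [7]–[9]. For particular motors, exciting a direction that produces no torque is an established idea [10], [11]. We know of no earlier general criterion for ripple-free injection, nor of a general sharp bound relating ripple and gain.

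Three ingredients of the proof have classical ancestors. The normal form comes from the integrations by parts used in higher-order averaging [12]. The choice of the injected signal is a periodic, constrained relative of the universal inputs of [13], [14]. The rescaling in the appendix is in the spirit of graded approximations [15] and of Néron's smoothening process.

Section II defines the virtual outputs and states the theorem. Section III proves the two bounds. Section IV treats the example of [1] and the synchronous motor.

## II. Signal injection and averaging to all orders

### A. The regulation problem

In (1), $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z\in\mathbb R^q$, with $1\le q\le m$. The maps $f,g,h,c$ are real analytic near $0$, and $f,h,c$ vanish at $0$. The state splits as $x=(x_p,w)$, where
$$\dot w=Sw+d_w,\qquad S^T=-S.$$
The part $w$, which may be absent, represents unknown parameters and constant or sinusoidal loads.

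Put $A=f'(0)$, $B=g(0)$, $C=h'(0)$ and $E=c'(0)$. A subscript $p$ denotes restriction to $w=0$. Fix a rate $\lambda>0$, and call an eigenvalue *slow* if its real part is at least $-\lambda$. We use four assumptions.

- **A1.** The output $z$ has a vector relative degree $(r_1,\dots,r_q)$ at $0$.
- **A2.** The matrix $\begin{pmatrix}A_p-i\omega I&B_p\\E_p&0\end{pmatrix}$ has full row rank for every real $\omega$.
- **A3.** The pair $(A_p+\lambda I,B_p)$ is stabilizable.
- **A4.** If $Ae=\mu e$ and $Ce=0$, with $e\ne0$ and $\mu$ slow, then $\operatorname{Re}\mu>-\lambda$ and $Ee\ne0$.

Assumption A4 is needed only for the lower bound. It excludes finitely many values of $\lambda$, and it says that the slow unobservable modes matter for $z$.

A *controller* is any causal map from $y$ to $u$. It may be discontinuous, time-varying or infinite-dimensional. Write
$$\|d,\nu\|_t=\operatorname*{ess\,sup}_{0\le\tau\le t}e^{-\lambda(t-\tau)}\bigl(|d(\tau)|+|\nu(\tau)|\bigr).$$
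A controller has *size* $a>0$, *ripple* $\varepsilon\ge0$ and *gain* $\gamma$ if the closed loop has a solution $(x^*,u^*)$ on $[0,\infty)$, with $w=d=\nu=0$, that has the following two properties. First,
$$|x^*|,|u^*|\le a\ \text{ for large }t,\qquad \limsup_{t\to\infty}|z_i^*(t)|\le a\varepsilon^{r_i}.\tag{2}$$
Second, for each $t$, every closed-loop solution on $[0,t]$ that starts at $x^*(0)$ and has sufficiently small $d,\nu$ satisfies
$$|z(t)-z^*(t)|\le\gamma\,\|d,\nu\|_t.\tag{3}$$
Let $\gamma_a(\varepsilon)\in[0,\infty]$ be the infimum of the gains of controllers with size $a$ and ripple $\varepsilon$.

### B. The virtual outputs

By A1 there are local coordinates $(\zeta,\eta,w)$ and an invertible change of input $u=u_0(x)+G(x)s$, with $u_0(0)=0$, that put the undisturbed plant in the form [16]
$$z_i^{(r_i)}=s_i',\qquad \dot\eta=F(\zeta,\eta,w,s).$$
Here $\zeta=(z_i^{(l)})_{0\le l<r_i}$ is the state of $q$ chains of integrators, $s=(s',s'')\in\mathbb R^q\times\mathbb R^{m-q}$, and $F$ is affine in $s$. The spare inputs $s''$ do not move $z$.

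By A2, the pair $(\partial_\eta F(0),\partial_{s''}F(0))$ has no uncontrollable imaginary eigenvalue. After adding a linear feedback to $s''$, we may therefore assume that $\partial_\eta F(0)$ is hyperbolic.

Along an undisturbed motion with $w=0$, the variational system is
$$\dot\xi=\mathcal A\xi,\quad \delta y=\mathcal C\xi,\qquad \mathcal A=f'(x)+\sum_iu_ig_i'(x),\quad \mathcal C=h'(x).\tag{4}$$
The vector $\xi\in\mathbb R^n$ includes the variation of $w$. We substitute $u=u_0+Gs$ only *after* differentiating, since the controller does not know the state. Thus $\mathcal A$ and $\mathcal C$ are functions of $(\zeta,\eta,s)$, affine in $s$.

Give $z_i^{(l)}$ the *weight* $r_i-l$, and give $s$ the weight $0$. Let $\mathcal P_l$ be the space of polynomials in $(\zeta,s)$ that are affine in $s$ and homogeneous of weight $l$. It contains the derivatives along the chains of all polynomials in $\zeta$ of weight $l+1$. In each $\mathcal P_l$, choose a basis of a complement of these derivatives.

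Denote all the chosen polynomials by $P_\alpha$, and their weights by $|\alpha|$. In weight $0$ take $P_0=1$ and $P_i=s_i''$ for $1\le i\le m-q$. Write $|\beta|$ for the weight of the monomial $\zeta^\beta$. Finally, $O_N$ denotes an analytic term whose expansion in $\zeta$ contains only weights at least $N$.

**Lemma 1.** *For each $N\ge1$ there is an analytic change of variables $\bar\eta=\eta+O_1$, $\bar\xi=(I+O_1)\xi$, with coefficients depending only on $(\zeta,\eta)$, such that on $w=0$*
$$\begin{aligned}
\dot{\bar\eta}&=\sum_{|\alpha|<N}P_\alpha F_\alpha(\bar\eta)+O_N,\\
\dot{\bar\xi}&=\Bigl(\sum_{|\alpha|<N}P_\alpha A_\alpha(\bar\eta)+O_N\Bigr)\bar\xi,\\
\delta y&=\Bigl(\sum_{|\beta|<N}\zeta^\beta C_\beta(\bar\eta)+O_N\Bigr)\bar\xi.
\end{aligned}\tag{5}$$
*The coefficients $F_\alpha,A_\alpha,C_\beta$ do not depend on $N$.*

*Proof.* Put $Y=(\eta,\xi)$, and suppose that the weights below $l$ already have the required form. The part of weight $l$ in $\dot Y$ can be written
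$$\sum_{|\alpha|=l}P_\alpha\mathcal F_\alpha(Y)+\sum_i\dot R_i\,\mathcal G_i(Y),$$
where the polynomials $R_i(\zeta)$ have weight $l+1$. Replace $Y$ by $Y-\sum_iR_i\mathcal G_i(Y)$. This removes the second sum, and all other changes in the dynamics and the output have weight at least $l+1$. The equations remain affine in $s$. The first remains independent of $\xi$, and the other two remain linear in $\xi$. Apply this step for $l=0,\dots,N-1$. ∎

For a matrix function $V(\eta)$ with $n$ columns, define
$$D_\alpha V=(\partial_\eta V)F_\alpha+VA_\alpha,\qquad V_I=D_{\alpha_1}\cdots D_{\alpha_l}C_\beta.\tag{6}$$
We call $V_I\xi$ a *virtual output of weight* $|I|=|\alpha_1|+\dots+|\alpha_l|+|\beta|$. It is an iterated Lie derivative of $C_\beta\xi$ along the vector fields $(F_\alpha,A_\alpha\xi)$. Set
$$\mathcal N_j=\bigcap_{|I|\le j}\ker V_I(0).$$
Since $C_0(0)=C$ and $(D_0V)(0)=V(0)A$, these spaces form a decreasing sequence of $A$-invariant subspaces of $\ker C$. Define
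$$k=\min\{j\ge0:\ A|_{\mathcal N_j}\text{ has no slow eigenvalue}\},$$
with $k=\infty$ if there is no such $j$.

Testing whether $k=0$ requires no change of variables. The coefficients of weight $0$ are obtained by setting $\zeta=0$, $w=0$ and $s'=0$ in $F$ and in (4).

### C. The main result

**Theorem 1.** *Let the plant be analytic and satisfy A1 and A2.*

*(i) Suppose that A3 holds and $k<\infty$. For every $a>0$ there is $\kappa$ such that*
$$\gamma_a(\varepsilon)\le\kappa\varepsilon^{-k}\qquad\text{for all small }\varepsilon>0.$$
*If $k=0$, then also $\gamma_a(0)<\infty$. These bounds are achieved by a controller*
$$\begin{aligned}
\dot{\hat x}&=f(\hat x)+g(\hat x)u+L(t)\bigl(y-h(\hat x)\bigr),\\
u&=U(t,\hat w)+K\bigl(\hat x-X(t,\hat w)\bigr),
\end{aligned}\tag{7}$$
*where $L,U,X$ are $1$-periodic in $t$. The steady output $z^*(t)=c(X(t,w))$ does not depend on $w$. It satisfies $|z_i^*|\le a\varepsilon^{r_i}$, and it vanishes identically if $k=0$.*

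*Moreover, there is $\delta>0$, depending on $a$ and $\varepsilon$, such that $\Delta=|x-\hat x|+|x-X(t,w)|$ satisfies*
$$\Delta(t)\le\kappa\varepsilon^{-k}\bigl(e^{-\lambda t}\Delta(0)+\|d,\nu\|_t\bigr)\tag{8}$$
*when $\Delta(0)\le\delta$, for as long as $|w|,|d|,|\nu|\le\delta$.*

*(ii) Suppose that A4 holds. For every integer $j$ with $0\le j<k$, there are $a_0,\kappa'>0$ such that*
$$\gamma_a(\varepsilon)\ge\kappa'\varepsilon^{-j-1}\qquad\text{for all }a\le a_0\text{ and all small }\varepsilon>0.$$
*In particular, $\gamma_a(0)=\infty$ for these $a$.*

Under A1–A4, and for small steady motions, there are thus three regimes.

- If $k=0$, injection supplies the missing information and leaves no ripple on $z$.
- If $1\le k<\infty$, every controller of finite gain has a ripple, and $\gamma_a(\varepsilon)\asymp\varepsilon^{-k}$.
- If $k=\infty$, the gain exceeds any prescribed power of $1/\varepsilon$ once the size is small enough.

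The proof occupies Section III. We first identify $k$ in some common situations.

**Proposition 1.** *Assume A1 and A2.*

1. *If $m=q$, then $k=0$ exactly when $(A+\lambda I,C)$ is detectable.*
2. *If $m>q$ and $B$ is injective, fix $f,g,c$ and $C$. Then $k=0$ whenever the derivatives of $h$ at $0$ of orders $2,\dots,n+1$ lie outside a proper algebraic set.*
3. *If $m=q=1$ and $r_1\ge2$, then $k\le1$ exactly when $A+\lambda I$ is detectable from $C$ and $(L_gh)'(0)$ together.*
4. *If the differentials at $0$ of the Lie derivatives of $h$ along $f,g_1,\dots,g_m$ of order at most $l$ have rank $n$, then $k\le l$.*

*Proof.* 1) The matrices $V_I(0)$ of weight $0$ are just the $CA^i$.

2) Let $g_*\ne0$ be the direction in which $s_1''$ moves $x$ at $0$. Then $(D_1^iC_0)(0)\xi$ equals $h^{(i+1)}(0)[g_*,\dots,g_*,\xi]$ plus terms involving lower derivatives of $h$. The first rows of these matrices, for $i=1,\dots,n$, can therefore be assigned freely one after the other. Their determinant is a nonzero polynomial in the derivatives of $h$.

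3) The space $\mathcal P_1$ is spanned by $z^{(r_1-1)}$ and $z^{(r_1-1)}s$, both of which are derivatives. The only matrices $V_I(0)$ of weight $1$ are thus the $C_\beta(0)A^i$ with $\zeta^\beta=z^{(r_1-1)}$. The coefficient of $s$ in $\frac{d}{dt}\delta y$ at the origin is $C_\beta(0)\xi$ by (5), and it is $G(0)(L_gh)'(0)\xi$ by (4).

4) Take $N=l+1$ in (5). Differentiate $\delta y$ at most $l$ times along the vector fields given by constant values of $s$. Each differentiation lowers weights by at most one. At the origin the result is therefore a combination of the $V_I(0)\xi$ with $|I|\le l$. The tangent lifts of $f$ and the $g_i$ are combinations of these vector fields, with coefficients depending on $x$. Hence all the differentials in the statement vanish on $\mathcal N_l$, and $\mathcal N_l=0$. ∎

## III. Extracting the virtual outputs

We use the following standard facts on hyperbolic equations [17]. Consider $\dot\eta=M\eta+R(t,\eta)$ with $M$ hyperbolic. Suppose that on a ball $|\eta|\le\varrho$, both the Lipschitz constant of $R$ and $\sup|R(t,0)|/\varrho$ are below a threshold depending on $M$. Convolution with the Green function of $M$ is then a contraction, so exactly one solution stays in the ball for all real $t$. We call it the *bounded solution*.

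The bounded solution is $O(\sup|R(t,0)|)$, and it is periodic if $R$ is. Changing $R$ by at most $\delta$ changes it by $O(\delta)$. Any solution of the changed equation that stays in the ball for large $t$ is eventually within $O(\delta)$ of it. For inputs that enter affinely, Ascoli's theorem and uniqueness show that weak-\* convergence of the inputs implies locally uniform convergence of the bounded solutions.

Fix $j\ge0$ and take $N=j+1$ in (5). Scale the chains by $z_i^{(l)}=\varepsilon^{r_i-l}\sigma_{il}$, and put $p_\alpha=P_\alpha(\sigma,s)$. Dropping the remainders gives
$$\dot{\bar\eta}=\sum p_\alpha\varepsilon^{|\alpha|}F_\alpha,\qquad
\dot{\bar\xi}=\sum p_\alpha\varepsilon^{|\alpha|}A_\alpha\bar\xi,\qquad
\delta y=\sum\sigma^\beta\varepsilon^{|\beta|}C_\beta\bar\xi,\tag{9}$$
where all sums run over weights at most $j$. Setting $\varepsilon=0$ here would erase every virtual output of positive weight. The next lemma, proved in the appendix, gives coordinates in which those of weight at most $j$ survive.

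**Lemma 2.** *There are a system*
$$\dot\rho=\sum p_\alpha\tilde F_\alpha(\rho,\varepsilon),\qquad
\dot\chi=\sum p_\alpha\tilde A_\alpha(\rho,\varepsilon)\chi,\qquad
\delta y=\sum\sigma^\beta\tilde C_\beta(\rho,\varepsilon)\chi\tag{10}$$
*and a substitution $\bar\eta=\Psi(\rho,\varepsilon)$, $\bar\xi=\varepsilon^{-j}T(\rho,\varepsilon)\chi$ that, for small $\varepsilon>0$, maps its solutions to solutions of (9) with the same output. They have the following properties, where $\tilde V_I(\rho,\varepsilon)$ is formed from (10) as in (6).*

*(a) The coefficients of (10), $\Psi$, $T$ and $\varepsilon^jT^{-1}$ are analytic near $(0,0)$. Both $\Psi$ and $\tilde F_0$ vanish at $\rho=0$, and $\partial_\rho\tilde F_0(0,0)$ is hyperbolic. The matrix $\tilde A=\tilde A_0(0,0)$ has the same spectrum as $A$.*

*(b) There is a splitting $\chi=(\chi_o,\chi_u)$ such that, at $\varepsilon=0$, $\chi_u$ enters neither $\dot\chi_o$ nor $\delta y$. The common kernel of all the $\tilde V_I(0,0)$ is $\mathcal H=\{\chi_o=0\}$.*

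*(c) The matrix $T(0,0)$ maps $\mathcal H$ isomorphically onto $\mathcal N_j$, and $T(0,0)\tilde A=AT(0,0)$.*

To compare (10) with the plant, take an undisturbed motion with $w=0$ along which $\eta,\sigma,s$ are $O(a)$ after some time, with $a$ and $\varepsilon$ small. Extend $\sigma$ and $s$ by zero before that time, and let $\rho$ be the bounded solution in (10). Since $p_\alpha=O(a)$ for $\alpha\ne0$, we have $\rho=O(a)$, and $\Psi(\rho,\varepsilon)$ is the bounded solution in (9). The remainders in (5) are $O(\varepsilon^{j+1})$. We obtain:

**(C)** For large $t$, the state and output matrices for $\bar\xi$ in (5) differ by $O(\varepsilon^{j+1})$ from those in (9) evaluated along $\Psi(\rho,\varepsilon)$.

For a periodic motion we take the periodic $\rho$ instead, and (C) holds at all times.

### A. A controller that attains the bound

We prove Theorem 1(i), taking $j=k$.

A *pulse* of amplitude $b$ is a piecewise continuous input $s$, on an interval of any finite positive length, that steers the chains from $0$ back to $0$. We require $|s|\le b$ and $|\sigma|\le b$, where $\sigma$ is its trajectory. If $k=0$, we allow only pulses with $s'=0$. Let $\bar p_\alpha$ be the mean of $P_\alpha(\sigma,s)$ over the pulse.

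**Lemma 3.** *For every $b>0$, the vectors $(\bar p_\alpha)_{|\alpha|\le k}$ of the pulses of amplitude $b$ span the whole space.*

*Proof.* If $k=0$, constant pulses give the vectors $(1,s'')$, which span.

Let $k\ge1$, and suppose that $P=\sum c_\alpha P_\alpha$ has zero integral along every pulse. Any loop of the chains based at $0$ becomes a pulse when multiplied by a small factor. The integral is polynomial in this factor, so it vanishes on every such loop.

Two paths from $0$ to $\sigma$ can be closed by the same return path. The integral of $P$ along such a path therefore depends only on $\sigma$; call it $R(\sigma)$. Choosing a steering input that is linear in $\sigma$ shows that $R$ is a polynomial. Prolonging the path gives $\dot R=P$. By the choice of the $P_\alpha$, every $c_\alpha$ is zero. ∎

A *schedule* is a $1$-periodic step function whose values are pulses of amplitude $b$. It defines an averaged system: in (10), set $\varepsilon=0$, replace $p_\alpha$ by the mean for the current pulse, and take the bounded solution $\rho(t)$.

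Let $\bar A(t)$ be the resulting matrix for $\chi$, and $\Phi(t)$ its fundamental matrix with $\Phi(0)=I$. Define a symmetric matrix $Q(t)$ and a Gramian $W$ by
$$\chi^TQ(t)\chi=\text{mean over the current pulse of }\Bigl|\sum\sigma^\beta\tilde C_\beta(\rho(t),0)\chi\Bigr|^2,\qquad W=\int_0^1\Phi^TQ\Phi\,dt.$$

**Lemma 4.** *For every small $b>0$ there is a schedule such that $\ker W$ contains no complex eigenvector of $\Phi(1)$ whose eigenvalue has modulus at least $e^{-\lambda}$.*

*Proof.* Call a schedule *maximal* if it maximizes the rank of $W$ among schedules of amplitude $b$. We claim that for every maximal schedule, each solution with $\chi(0)\in\ker W$ satisfies
$$\tilde V_I(\rho(t),0)\chi(t)=0\qquad\text{for all }I\text{ and all }t\in[0,1].\tag{11}$$

Fix $t<1$ and any pulse. Modify the schedule so that it equals this pulse on $[t,t+\theta]$ in each period. As $\theta\to0$, the modified $\rho^\theta,\Phi^\theta,W^\theta$ converge to the original ones. Rank is lower semicontinuous, so the modified schedule is maximal for small $\theta$. The ranks being equal, the kernels converge. Hence there are solutions $\chi^\theta\to\chi$ with $\chi^\theta(0)\in\ker W^\theta$.

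We prove (11) by induction on the number of operators in $I$, for all maximal schedules at once. On $[t,t+\theta]$ we have $Q^\theta\chi^\theta=0$. In the limit,
$$\sum\sigma^\beta\tilde C_\beta(\rho(t),0)\chi(t)=0$$
at every point $\sigma$ of the chosen pulse. If $k\ge1$, pulses pass through every point of a neighborhood of $0$. If $k=0$, only $\beta=0$ occurs. In either case each $\tilde C_\beta\chi$ vanishes.

Now suppose that (11) holds for $I$. Apply it to the modified schedule, differentiate on $(t,t+\theta)$, and let $\theta\to0$. This gives $\sum\bar p_\alpha(D_\alpha\tilde V_I)\chi=0$ at time $t$ for every pulse. By Lemma 3, each $(D_\alpha\tilde V_I)\chi$ vanishes. This proves (11).

Suppose that maximal schedules failed the conclusion along a sequence $b\to0$. Then $\rho\to0$ and $\Phi(1)\to e^{\tilde A}$. By (11), a subsequence of the normalized eigenvectors would converge to an eigenvector of $e^{\tilde A}$ in the complexification of $\mathcal H$, with eigenvalue of modulus at least $e^{-\lambda}$. This contradicts Lemma 2(c) and the definition of $k$. ∎

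*The injected signal.* Fix a small $b$ and a schedule from Lemma 4. On each of its steps, play the current pulse $1/\varepsilon$ times faster and repeat it as many times as it fits. Put $s=0$ on the rest of the step. The resulting $s$ and $\zeta$ are $1$-periodic, and $|z_i|\le b\varepsilon^{r_i}$. If $k=0$, then $\zeta\equiv0$.

For small $w$ and any $t$, take the bounded solution of
$$\frac{d\eta}{d\tau}=F\bigl(\zeta(\tau),\eta,e^{S(\tau-t)}w,s(\tau)\bigr).$$
Let $X(t,w)$ be the state with coordinates $(\zeta(t),\eta(t),w)$, and put $U=u_0(X)+G(X)s(t)$. By uniqueness, $X$ and $U$ are $1$-periodic in $t$, and they give a motion of the plant whenever $\dot w=Sw$. They are $O(b+|w|)$. Since $e^{St}$ is an isometry, they are Lipschitz in $w$, uniformly in $\varepsilon$. The output $c(X(t,w))$ depends only on $\zeta(t)$.

*The observer.* Lemma 4 says that the periodic pair $(\bar A+\lambda I,Q^{1/2})$ is detectable. For such a pair the Riccati equation
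$$\dot\Pi=(\bar A+\lambda I)\Pi+\Pi(\bar A+\lambda I)^T+I-\Pi Q\Pi$$
has a continuous periodic solution for which $\bar A+\lambda I-\Pi Q$ is exponentially stable [18].

Along $X(t,0)$, combine Lemmas 1 and 2 into one periodic change of variables $\xi=\Theta(t)\chi$. Then
$$\Theta=O(\varepsilon^{-k}),\qquad\Theta^{-1}=O(1).$$
Let $A^\varepsilon,C^\varepsilon$ be the matrices of (4) in the variable $\chi$. By (C), they differ from those of (10) by $O(\varepsilon^{k+1}\varepsilon^{-k})=O(\varepsilon)$.

As $\varepsilon\to0$, the $p_\alpha$ converge weak-\* to their means, and $\rho$ converges uniformly to the averaged solution. Consequently $A^\varepsilon$ and $C^\varepsilon$ are uniformly bounded, and
$$A^\varepsilon-\Pi(C^\varepsilon)^TC^\varepsilon\ \rightharpoonup\ \bar A-\Pi Q\qquad\text{weak-}*.$$
The monodromy matrices therefore converge. For some $\lambda_1>\lambda$, the transition matrix of the left side is $O(e^{-\lambda_1(t-\tau)})$ for $t\ge\tau$, uniformly in small $\varepsilon$. Set
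$$L=\Theta\Pi(C^\varepsilon)^T.$$

*The closed loop.* By A3, choose $K=(K_p,0)$ with $A_p+B_pK_p+\lambda I$ Hurwitz. In the closed loop (1), (7), the variable $\chi=\Theta^{-1}(x-\hat x)$ satisfies
$$\dot\chi=\bigl(A^\varepsilon-\Pi(C^\varepsilon)^TC^\varepsilon\bigr)\chi+\Theta^{-1}d-\Pi(C^\varepsilon)^T\nu+R_\varepsilon,$$
with $|R_\varepsilon|\le\kappa_\varepsilon(\Delta+|w|)|\chi|$. The constant $\kappa_\varepsilon$ may depend on $\varepsilon$, but the coefficients of $d$ and $\nu$ are uniformly bounded.

The variable $\tilde x=x-X(t,w)$ has no $w$-component. The Lipschitz bounds on $X$ and $U$ give, uniformly in $\varepsilon$,
$$\dot{\tilde x}_p=(A_p+B_pK_p)\tilde x_p+O\bigl((b+|w|+|\tilde x|)|\tilde x|\bigr)+O\bigl(|x-\hat x|+|d|\bigr).$$

Choose first $b$, then $\varepsilon$, then $\delta$ small. While $\Delta$ is small, the remainder $R_\varepsilon$ and the first $O$-term above are absorbed by the strict stability margins. Variation of constants gives
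$$|\chi(t)|=O\bigl(e^{-\lambda t}\Delta(0)+\|d,\nu\|_t\bigr).$$
Multiplying by $\Theta$ and inserting the result in the equation for $\tilde x$ yields (8). For small $\delta$, (8) in turn keeps $\Delta$ in the range where these estimates hold.

Finally, $|z-z^*|=O(\Delta)$. With $\hat x(0)=x(0)=X(0,0)$ and $b$ small relative to $a$, this proves (2) and (3) with $\gamma=O(\varepsilon^{-k})$. If $k=0$, any one small value of $\varepsilon$ gives a controller of ripple $0$. ∎

### B. Noise sensitivity of an arbitrary controller

We prove Theorem 1(ii). The idea is to move $z$ in a way that a very small noise can hide from the controller.

Since $j<k$, the matrix $A$ has a complex eigenvector $e$ in the complexification of $\mathcal N_j$, with a slow eigenvalue $\mu$. By A4, $Ee\ne0$ and $\operatorname{Re}\mu>-\lambda$. Let $\tilde e$ be the eigenvector of $\tilde A|_{\mathcal H}$ with $T(0,0)\tilde e=e$. Choose $\lambda'<\lambda$ such that $\operatorname{Re}\mu>-\lambda'$ and $A+\lambda'I$ is hyperbolic.

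Consider any controller of size $a$, ripple $\varepsilon>0$ and gain $\gamma$. Along its nominal solution, for large $t$, we have $s=O(a)$ and $|z_i^*|\le2a\varepsilon^{r_i}$. The Landau–Kolmogorov inequality on a half-line,
$$\|\varphi^{(l)}\|_\infty\le\kappa_r\|\varphi\|_\infty^{1-l/r}\|\varphi^{(r)}\|_\infty^{l/r},$$
gives $\sigma=O(a)$. Thus (C) holds after some time $t_0$.

Fix $t_1>t_0+1$. For functions on $(-\infty,t_1]$ use the norm
$$\|\chi\|=\sup_{t\le t_1}e^{-\lambda'(t_1-t)}|\chi(t)|.$$
The Green function of $\tilde A+\lambda'I$ provides a right inverse of $d/dt-\tilde A$ in this norm, bounded independently of $t_1$. The same holds for the restriction to $\mathcal H$. By a Neumann series, it also holds for uniformly small perturbations of either operator.

The function $e^{\mu(t-t_1)}\tilde e$ has norm $|\tilde e|$. The $\chi_u$-diagonal block of (10) differs from $\tilde A|_{\mathcal H}$ by $O(a+\varepsilon)$. That block therefore has a solution $\chi_u$ within $O(a+\varepsilon)$ of this exponential.

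By Lemma 2(b), $(0,\chi_u)$ solves the full linear equation in (10) up to $O(\varepsilon)$, and its output is $O(\varepsilon)$. Correct it with the right inverse. We obtain an exact solution $\chi$ with
$$\|\chi\|=O(1),\qquad\|\delta y\|=O(\varepsilon),\qquad\chi(t_1)=\tilde e+O(a+\varepsilon).$$

The function $\bar\xi=T\chi$ is $\varepsilon^j$ times the corresponding solution of (9), so its output has norm $O(\varepsilon^{j+1})$. Use (C), undo the change of variables of Lemma 1, and take a real or imaginary part. For small $a$ and $\varepsilon$, this gives a real function $\xi$ on $[t_0,t_1]$ such that
$$\begin{gathered}
|\xi(t)|\le\kappa e^{\lambda'(t_1-t)},\qquad |c'(x^*(t_1))\xi(t_1)|\ge|Ee|/4,\\
|\dot\xi-\mathcal A\xi|+|\mathcal C\xi|\le\kappa\varepsilon^{j+1}e^{\lambda'(t_1-t)}.
\end{gathered}\tag{12}$$
The constant $\kappa$ depends neither on the controller nor on $a,\varepsilon,t_1$.

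Let $\varphi$ vanish before $t_0$, increase linearly to $1$ on $[t_0,t_0+1]$, and equal $1$ afterwards. For small $\theta>0$, define on $[0,t_1]$
$$x=x^*+\theta\varphi\xi,\qquad d=\dot x-f(x)-g(x)u^*,\qquad\nu=h(x^*)-h(x).$$
The measurement is exactly the nominal one, so the controller applies $u^*$. Hence $x$ is a closed-loop solution with initial state $x^*(0)$.

Apply (3) at time $t_1$, divide by $\theta$, and let $\theta\to0$. By (12),
$$|Ee|/4\le\gamma\kappa\Bigl(\varepsilon^{j+1}+e^{-(\lambda-\lambda')(t_1-t_0-1)}\Bigr).$$
Letting $t_1\to\infty$ proves the bound. A controller of ripple $0$ also has ripple $\varepsilon$ for every $\varepsilon>0$, so its gain cannot be finite. ∎

## IV. Two worked examples

### A. A chain of integrators

Consider
$$\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=u+w,\quad\dot w=0,\qquad y=x_2+x_1x_2^ix_3^l,\quad z=x_1,$$
with integers $i,l\ge0$ and $i+l\ge1$. The case $(i,l)=(0,1)$ is the example of [1].

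The relative degree is $3$ and there are no zero dynamics. The unobservable subspace is the $x_1$-axis, with eigenvalue $0$. Thus A1–A4 hold for every $\lambda>0$.

The matrix $\mathcal A$ is constant, so (4) already has the form (5). The coefficient of $\xi_1$ in $\delta y$ is $x_2^ix_3^l$, which has weight $2i+l$. Hence $k=2i+l$, and every positive integer occurs.

For the example of [1], and controllers of fixed small size, a ripple of amplitude $\varrho$ on $x_1$ permits a least gain of order $\varrho^{-1/3}$. The factor $1/\varepsilon$ in the demodulator of [1] therefore reflects a limit of the plant.

### B. A synchronous motor at standstill

Let $\mathcal R_\theta$ be the plane rotation by $\theta$, and let $\mathcal J=\mathcal R_{\pi/2}$. In normalized units, the energy-based model of a synchronous motor with sinusoidal windings is [19]
$$\begin{gathered}
\dot\psi=u-R_s\mathcal R_\theta\imath,\qquad\dot\theta=\omega,\qquad M\dot\omega=T_e-\tau,\qquad y=\mathcal R_\theta\imath,\\
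\phi=\mathcal R_{-\theta}\psi,\qquad\imath=\nabla H(\phi),\qquad T_e=\imath^T\mathcal J\phi.
\end{gathered}\tag{13}$$
Here $\psi$ is the stator flux, $u$ is the voltage, $y$ is the measured current and $M>0$ is the inertia. The magnetic energy $H$ is any known analytic function with positive definite Hessian. This allows permanent magnets, saturation, cross-saturation and absence of saliency.

The deviations of the load $\tau$ and the resistance $R_s$ from their nominal values form the unknown constant $w$. We regulate $z=\theta$.

**Corollary 1.** *Consider an equilibrium of (13) with $\theta=\omega=0$ and $\nabla_\phi T_e\ne0$. For every $\lambda>0$ there is a controller (7), using only the currents and an arbitrarily small periodic injection, with the following property. For all initial states, loads and resistances close enough to the nominal periodic motion, and in the absence of disturbances and noise, $\theta$ and $T_e-\tau$ tend to zero at rate $\lambda$. Small disturbances and noise have the linear effect (8), with $k=0$.*

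*Proof.* Shift the equilibrium to the origin. With a coordinate $\eta$ along the curves of constant torque, the plant is feedback equivalent to two chains of integrators, of lengths $3$ and $1$. Thus A1–A3 hold, and it suffices to show that $\mathcal N_0=0$.

On the zero dynamics, the current follows a curve of constant torque. Parametrize this curve by arclength as $\imath(\eta)$. Let $\Omega$ consist of the combinations of virtual outputs of weight $0$, with coefficients analytic in $\eta$. It is closed under $D_0$ and $D_1$, and we write $\equiv$ for equality modulo $\Omega$.

An invertible affine change of $s''$, with coefficients depending on $\eta$, leaves $\Omega$ unchanged. We may therefore compute with $\dot\eta=s''$. Since $g$ is constant, $D_1$ differentiates coefficients with respect to $\eta$, and $D_0$ differentiates along (4) at fixed $\eta$.

Put $v=\mathcal J\phi-(H'')^{-1}\mathcal J\imath$. Then $\nabla_\phi T_e=H''v$, so $v$ is the gradient of the torque with respect to the current. It is nonzero and normal to the curve. At $\theta=0$ we have $\delta\phi=\delta\psi-\mathcal J\phi\,\delta\theta$, and hence
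$$\delta y=H''(\delta\psi-v\,\delta\theta),\qquad\delta T_e=v^T(\delta y-\mathcal J\imath\,\delta\theta).$$
It follows that $\delta\psi\equiv v\,\delta\theta$ and $\delta T_e\equiv-\delta\psi^T\mathcal J\imath$. Applying $D_0$ twice to the first relation gives
$$\imath\,\delta R_s+v\,\delta\omega\equiv0,\qquad\delta\psi^T\mathcal J\imath+\delta\tau\equiv0.$$

Applying $D_1$ to the last relation gives $\delta\psi^T\mathcal J\imath'\equiv0$, that is, $(v^T\mathcal J\imath')\,\delta\theta\equiv0$. Since $|v^T\mathcal J\imath'|=|v|\ne0$, we obtain $\delta\theta\equiv0$. Then $\delta\psi$, $\delta\omega$, $\delta\tau$ and $\imath\,\delta R_s$ all belong to $\Omega$. One more application of $D_1$ gives $\imath'\delta R_s\equiv0$, so $\delta R_s\equiv0$.

Thus $\mathcal N_0=0$, and Theorem 1(i) applies with $k=0$. Both $\theta$ and $(T_e-\tau)/M$ are components of $\zeta$, which vanishes on the steady motion. ∎

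The linearization of (13) at the equilibrium is never detectable. Indeed, the constant variation $\delta\theta=1$, $\delta\psi=v$, $\delta\tau=-v^T\mathcal J\imath$, $\delta\omega=\delta R_s=0$ solves it and gives $\delta y=0$. The position is recovered through an injection that produces no steady torque ripple.

## Appendix: rescaling an analytic family

We prove Lemma 2. Call a *family* any system of the form (10) with coefficients analytic near $(\rho,\varepsilon)=(0,0)$. System (9) is one.

We use Nagano's theorem [20]: given analytic vector fields, through each point there passes a local analytic submanifold whose tangent spaces are spanned by the fields and their iterated brackets.

*Step 1: the variable $\rho$.* Restrict (9) to the Nagano submanifold through $0$ of the fields $F_\alpha$, $|\alpha|\le j$. The linearization of $F_0$ on it is still hyperbolic. If the submanifold is a point, $\rho$ is absent and this step is complete.

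Otherwise choose fields and brackets that form a basis of its tangent space at $0$. For the fields $\varepsilon^{|\alpha|}F_\alpha$, the determinant of the corresponding vectors at $0$ is a nonzero analytic function $\mathcal D(\varepsilon)$.

Suppose that the fields of the current family are not bracket generating at $(0,0)$. Choose coordinates $(\rho_1,\rho_2)$, independent of $\varepsilon$ and centered at $0$, in which their Nagano submanifold at $\varepsilon=0$ is $\{\rho_2=0\}$. The $\rho_2$-components of all the fields vanish when $\rho_2=\varepsilon=0$. Hence the substitution $\rho_2=\varepsilon\rho_2'$ gives another family.

This substitution divides $\mathcal D$ by $\varepsilon^{\dim\rho_2}$, and the new determinant is still analytic. The procedure therefore stops after finitely many steps, at a family that is bracket generating at $(0,0)$.

Let $\Psi$ be the composite substitution. At every stage the origin is fixed and remains a zero of the field with index $0$. The spectrum of the linearization of this field is unchanged, by conjugacy for $\varepsilon\ne0$ and by continuity at $\varepsilon=0$.

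*Step 2: the variable $\chi$.* Consider a family with this bracket-generating property. At $\varepsilon=0$, the collection of functions $\tilde V_I(\rho,0)\chi$ is closed under Lie differentiation along the fields $(\tilde F_\alpha,\tilde A_\alpha\chi)$. By analyticity, its common zero set is invariant under their flows in both time directions.

These flows are linear isomorphisms between fibres. By Chow's theorem, they connect all values of $\rho$ near $0$. The common kernels of the $\tilde V_I(\rho,0)$ thus have constant dimension and form an invariant analytic subbundle.

Make an invertible analytic change of frame, depending only on $\rho$, so that this subbundle becomes $\{\chi_o=0\}$. The coefficients then have the form
$$\tilde A_\alpha=\begin{pmatrix}A_{oo}&\varepsilon A_{ou}\\A_{uo}&A_{uu}\end{pmatrix},\qquad\tilde C_\beta=\begin{pmatrix}C_o&\varepsilon C_u\end{pmatrix},\tag{14}$$
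with analytic blocks. Call this stage $0$.

To pass to the next stage, take $\varepsilon\chi_u$ as the new second variable. The coefficients become
$$\begin{pmatrix}A_{oo}&A_{ou}\\\varepsilon A_{uo}&A_{uu}\end{pmatrix},\qquad\begin{pmatrix}C_o&C_u\end{pmatrix}.\tag{15}$$
This is again a family. Bring it to the form (14), with a new splitting, by a further change of frame $\Gamma_{i+1}(\rho)$.

At stage $i$ we then have $\bar\xi=\varepsilon^{-i}T_i\chi$, where $T_0$ is the initial change of frame and
$$T_{i+1}=T_i\operatorname{diag}(\varepsilon I,I)\,\Gamma_{i+1}.$$
Both $T_i$ and $\varepsilon^iT_i^{-1}$ are analytic. Stop at stage $j$, and put $T=T_j$. Property (b) holds by (14).

Lie derivatives are preserved by these substitutions, and $\tilde F_0(0,\varepsilon)=0$. At stage $i$, therefore,
$$\tilde V_I(0,\varepsilon)=\varepsilon^{|I|-i}V_I(0)T_i(0,\varepsilon),\qquad T_i(0,\varepsilon)\tilde A_0(0,\varepsilon)=AT_i(0,\varepsilon).\tag{16}$$
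The second identity gives the intertwining relation in (c). It also gives the equality of spectra in (a), by conjugacy and continuity.

*Step 3: identification of the kernel.* Let $\mathcal H_i$ be the space $\{\chi_o=0\}$ at stage $i$. It remains to show that $T_j(0,0)$ maps $\mathcal H_j$ isomorphically onto $\mathcal N_j$.

For injectivity, set $\varepsilon=0$ in (15). The vectors with zero second component form an invariant subbundle. On it, the virtual outputs are those of the system $(A_{oo},C_o)$, and their common kernel is zero by the construction of (14). Thus $\operatorname{diag}(0,I)\Gamma_{i+1}(0)$ maps $\mathcal H_{i+1}$ injectively into $\mathcal H_i$. By induction, $T_j(0,0)$ is injective on $\mathcal H_j$.

For the range, let $\chi\in\mathcal H_j$. Then $\tilde V_I(0,\varepsilon)\chi=O(\varepsilon)$. By (16), $V_I(0)T_j(0,0)\chi=0$ whenever $|I|\le j$. The range is therefore contained in $\mathcal N_j$.

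For surjectivity, let $e\in\mathcal N_j$, and put $e_i(\varepsilon)=T_i(0,\varepsilon)^{-1}e$. The function $e_0$ is analytic. Suppose that $e_i$ is analytic at $0$, with $i\le j$. By (16),
$$\tilde V_I(0,\varepsilon)e_i(\varepsilon)=\varepsilon^{|I|-i}V_I(0)e.$$
This is zero if $|I|\le j$ and $O(\varepsilon)$ otherwise. Hence $e_i(0)\in\mathcal H_i$, so the first block of $e_i$ is divisible by $\varepsilon$. If $i<j$, it follows that $e_{i+1}$ is analytic. At the last stage we obtain $e=T_j(0,0)e_j(0)$ with $e_j(0)\in\mathcal H_j$. ∎

## References

[1] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Adding virtual measurements by signal injection," *American Control Conference*, 2016; arXiv:1510.00338.

[2] D. Surroop, P. Combes, P. Martin and P. Rouchon, "Third-order virtual measurements with signal injection," *IEEE Conference on Decision and Control*, 2019.

[3] D. Surroop, P. Combes, P. Martin and P. Rouchon, "Adding virtual measurements by PWM-induced signal injection," arXiv:2004.07656.

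[4] B. Yi, R. Ortega et al., "On generation of virtual outputs via signal injection: application to observer design for electromechanical systems," arXiv:1807.10178.

[5] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[6] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587.

[7] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, vol. 7, 1994.

[8] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[9] L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "New perspectives on output feedback stabilization at an unobservable target," *ESAIM Control Optim. Calc. Var.*, vol. 27, 2021.

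[10] H. Kubota and K. Matsuse, "Speed sensorless field-oriented control of induction motor with rotor resistance adaptation," *IEEE Trans. Ind. Appl.*, vol. 30, 1994.

[11] T. Kereszty, V.-M. Leppänen and J. Luomi, "Sensorless control of surface magnet synchronous motors at low speeds using low-frequency signal injection," *IECON*, 2003.

[12] W. Liu, "Averaging theorems for highly oscillatory differential equations and iterated Lie brackets," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[14] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[15] R. M. Bianchini and G. Stefani, "Graded approximations and controllability along a trajectory," *SIAM J. Control Optim.*, vol. 28, 1990.

[16] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

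[17] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[18] S. Bittanti, P. Colaneri and G. De Nicolao, "The periodic Riccati equation," in *The Riccati Equation*. Springer, 1991.

[19] A. K. Jebai, P. Combes, F. Malrait, P. Martin and P. Rouchon, "Energy-based modeling of electric motors," *IEEE Conference on Decision and Control*, 2014.

[20] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.
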